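# A complexity dichotomy for non-linear programs with max-linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Write $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$. We study the minimization of a fixed function $g(x_1,\dots,x_k)$ subject to $A\otimes x\oplus c=B\otimes x\oplus d$, where the system has any number of variables and equations and has rational entries given in binary. For every locally Lipschitz $g$ that is semi-algebraic over $\mathbb Q$, we determine the complexity of deciding whether the objective can be brought down to a given value. Suppose that at almost every point at most one of the numbers $\partial_1g,\dots,\partial_kg,-\sum_j\partial_jg$ is positive. Then a polynomial number of feasibility tests suffices, so the problem is in P by the recent polynomial algorithms for mean-payoff games. In every other case it is NP-complete. In particular, minimizing $x_1+x_2$ is NP-hard, and the same construction applies to $2^{x_1}+2^{x_2}$. A dichotomy also holds for a fixed closed semi-algebraic side constraint on $k$ variables, and for lower semicontinuous semi-algebraic objectives.

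*Keywords:* max-linear programming; non-linear objective function; bisection; semi-algebraic set; NP-completeness.

## 1. Problem formulation

Suppose that processors start work at times $x_1,\dots,x_n$, and that a product is ready once each processor has made its contribution and a release time has passed. If the products have to be finished simultaneously in prescribed pairs, the starting times must satisfy a two-sided max-linear system

$$A\otimes x\oplus c=B\otimes x\oplus d, \tag{1}$$

that is, $\max(c_i,\max_j(a_{ij}+x_j))=\max(d_i,\max_j(b_{ij}+x_j))$ for $i=1,\dots,m$. We denote the set of solutions $x\in\mathbb R^n$ by $S$. All entries are rational and written in binary. A term may be omitted (given the coefficient $-\infty$), provided that no side of an equation is left empty.

Butkovič & Aminu (2009) introduced this model and optimized a max-linear function over $S$ by bisection. At the end of their paper they observed that minimizing $2^{x_1}+\dots+2^{x_n}$ is NP-hard, and they pointed to isotone objective functions as a further direction. Which objective functions, then, can be optimized efficiently over $S$?

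We answer this question for objectives that involve a fixed number $k$ of the variables. This includes functions of $k$ max-linear forms, such as $k$ completion times, since each form can be named by a new variable. Write $\bar x=(x_1,\dots,x_k)$. For a fixed function $g$ on $\mathbb R^k$, the problem is:

> NLP$(g)$. Given a system (1) with $n\geqslant k$ and a number $\lambda\in\mathbb Q$, decide whether $g(\bar x)\leqslant\lambda$ for some $x\in S$.

Maximization corresponds to NLP$(-g)$. Wherever $g$ is differentiable, put

$$\partial_0g=-(\partial_1g+\dots+\partial_kg).$$

This is the effect of delaying the origin of time while all processors keep their schedule. We call a locally Lipschitz function $g$ *admissible* if at almost every point at most one of $\partial_0g,\partial_1g,\dots,\partial_kg$ is positive.

Throughout, 'semi-algebraic' means definable by a Boolean combination of polynomial inequalities with rational coefficients. A function is semi-algebraic if its graph is. A *feasibility test* decides whether a system of the form (1) has a real solution.

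**THEOREM 1.1** Let $g:\mathbb R^k\to\mathbb R$ be locally Lipschitz and semi-algebraic.

(a) If $g$ is admissible, then NLP$(g)$ can be solved in polynomial time using feasibility tests. Hence it is in P, by Theorem 2.1 below.

(b) If $g$ is not admissible, then NLP$(g)$ is NP-complete.

Hardness needs only local information about $g$, and does not need semi-algebraicity.

**THEOREM 1.2** Let $g$ be of class $C^2$ near a point $\zeta\in\mathbb Q^k$. Suppose that its value at a rational point near $\zeta$ can be computed to within $2^{-\ell}$ in time polynomial in $\ell$ and the length of the point. If two of $\partial_0g(\zeta),\dots,\partial_kg(\zeta)$ are positive, then NLP$(g)$ is NP-hard, even for systems with no omitted terms.

Thus two terms of the sum $2^{x_1}+\dots+2^{x_n}$ already make the problem hard when the constraints are two-sided. Section 6 extends the dichotomy to side constraints and to objectives that need not be continuous.

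Efficient methods have been developed for several particular objectives. Besides the max-linear ones, these include the linear-fractional objectives of Gaubert *et al.* (2012) and the pseudolinear and pseudoquadratic objectives of Parsons *et al.* (2023). All of them satisfy the gradient condition above. For general isotone objectives, Aminu & Butkovič (2012) proposed heuristics. Nishida (2025) gave a local descent method for tropical products of linear forms and showed that minimizing $x_1+\dots+x_n$ is NP-hard. His reduction and that of Butkovič & Aminu both start from set covering, and both need an unbounded number of variables in the objective. We know of no earlier hardness result for fixed $k$, and of no earlier classification. A counterpart in conventional optimization is the NP-hardness of minimizing a product of two variables over a polyhedron (Matsui, 1996).

For piecewise linear $g$, part (a) is close to known results. Max-convex semilinear constraints correspond to stochastic games (Bodirsky & Mamino, 2018), and Lu *et al.* (2026) solve such games in polynomial time when the number of random positions is fixed. The difficulty in general is that the sublevel sets of an admissible function are curved and need not be max-convex, or even connected. We show that $g$ is nevertheless assembled from finitely many globally monotone functions (Section 3). These yield a bounded list of candidate solutions, each found by bisection (Section 4). The hardness proof is in Section 5.

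## 2. Prerequisites

Let $I=\{0,1,\dots,k\}$. Every vector of variables is given an additional coordinate $z_0=0$. For $J\subseteq\{1,\dots,k\}$, the characteristic vector of $J$ is $\mathbf 1_J$. We write $z<w$ if the inequality is strict in every component. For $p\in I$ and $z,w\in\mathbb R^k$, put

$$\delta_p(z,w)=\max_{j\in I}(z_j-w_j)-(z_p-w_p).$$

This is non-negative and satisfies the triangle inequality. We write $z\preceq_p w$ if $\delta_p(z,w)=0$, that is, if $z_j-w_j$ is greatest at $j=p$. A set $W$ is a *$p$-set* if $z\in W$ and $z\preceq_pw$ imply $w\in W$. Unions and intersections of $p$-sets are $p$-sets. The following are immediate:

$$z\leqslant w,\ z_p=w_p\ \Longrightarrow\ z\preceq_pw, \tag{2}$$

$$p\in J,\ s\geqslant0\ \Longrightarrow\ z+s\mathbf 1_J\preceq_pz. \tag{3}$$

By (2), every $p$-set is closed under $\oplus$.

A set is *max-convex* if it contains $\mu\otimes z\oplus\mu'\otimes z'$ whenever it contains $z,z'$ and $\mu\oplus\mu'=0$. The set $S$ is max-convex (Butkovič & Aminu, 2009, Proposition 3.3). So are its projections and their intersections with boxes. The next lemma is standard; see Joswig (2005).

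**LEMMA 2.1** Let $V\subseteq\mathbb R^k$ be max-convex, and let $V_p=\{w;\ z\preceq_pw\text{ for some }z\in V\}$. Then $V=\bigcap_{p\in I}V_p$.

*Proof.* Clearly $V\subseteq V_p$. Suppose that $z^p\in V$ and $z^p\preceq_pw$ for each $p\in I$. Put $\mu_p=w_p-z^p_p=\min_{j\in I}(w_j-z^p_j)$. Then $\mu_p\leqslant0=\mu_0$ and $w=\bigoplus_p\mu_p\otimes z^p$, so $w\in V$. □

**LEMMA 2.2** Let $R>0$. Consider the bounds $|x_j|\leqslant R$ $(j=1,\dots,n)$ together with inequalities of the form

$$x_i+\alpha\leqslant\max(x_j+\alpha',\,x_l+\alpha'')\qquad(0\leqslant i,j,l\leqslant n),$$

where $|\alpha|,|\alpha'|,|\alpha''|\leqslant R$. These conditions can be rewritten in polynomial time as a system (1) in the same variables with no omitted terms.

*Proof.* The upper bounds are equivalent to $\max(0,\max_jx_j-R)=\max(0,\max_jx_j-R-1)$, where $j$ runs over $1,\dots,n$. Write every other inequality $u\leqslant v$ as $u\oplus v=v$, and give each omitted term the coefficient $-4R$. The added terms are at most $-3R$, so the lower bounds are still enforced. All original terms are then at least $-2R$, so the added terms are never maximal. □

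**THEOREM 2.1** (Akian *et al.*, 2012; Comin, 2026) Feasibility tests can be carried out in polynomial time.

More precisely, Akian *et al.* reduce the existence of a real solution to computing the values of a mean-payoff game. Theorem 1 of the preprint of Comin, which refines an algorithm due to OpenAI, computes these values in polynomial time. We use Theorem 2.1 only to pass from 'polynomial using feasibility tests' to 'in P'.

We also need four standard facts about semi-algebraic sets (Basu *et al.*, 2006; van den Dries, 1998). For $Z\subseteq\mathbb R^r\times\mathbb R^e$, the fibre over $\omega\in\mathbb R^r$ is denoted by $Z_\omega$.

- **(S1)** A set defined from semi-algebraic sets by a first-order formula is semi-algebraic. Membership of a rational point in a fixed semi-algebraic set is decidable in polynomial time.
- **(S2)** Given finitely many semi-algebraic subsets of $\mathbb R^r\times\mathbb R^e$, there is a finite partition into semi-algebraic cells such that each given set is a union of cells and every non-empty fibre of a cell is connected.
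- **(S3)** A semi-algebraic function on $\mathbb R^k$ is of class $C^2$ on a dense open set whose complement has measure zero.
- **(S4)** For a fixed semi-algebraic $Z\subseteq\mathbb R^r\times\mathbb R$ and a rational $\omega$ of length $\ell$, every non-zero boundary point of $Z_\omega$ has absolute value between $2^{-O(\ell)}$ and $2^{O(\ell)}$.

The last fact is Cauchy's root bound applied to the polynomials that define $Z_\omega$.

**LEMMA 2.3** The set $\{\bar x;\ x\in S\}$ is a finite union of sets

$$Q(D)=\{z\in\mathbb R^k;\ z_i-z_j\leqslant D_{ij}\text{ for all }i,j\in I\},$$

where each $D_{ij}$ is $+\infty$ or a rational number of length polynomial in the size of (1). For a fixed semi-algebraic $X\subseteq\mathbb R\times\mathbb R^k$, the problem of deciding whether $\bar x\in X_\lambda$ for some $x\in S$, given (1) and $\lambda\in\mathbb Q$, is in NP.

*Proof.* Choose one term on each side of each equation. Require that the chosen terms are maximal on their sides and that the two chosen in each equation are equal. This is a system of difference constraints, and $S$ is the union of the solution sets of all these systems. If such a system is consistent, the projection of its solution set is $Q(D)$, where the $D_{ij}$ are shortest path lengths in the constraint digraph.

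The choice of terms serves as a certificate. Indeed, $D$ can be computed from it in polynomial time. For each pattern of infinite entries, $Q(D)\cap X_\lambda\neq\emptyset$ is a fixed semi-algebraic condition on $(D,\lambda)$, so (S1) applies. □

## 3. Admissible functions and their basic properties

We begin by showing that a semi-algebraic set which is locally an antichain is a finite union of antichains. The use of coordinate slices and connectedness is in the spirit of the theory of semi-monotone sets of Basu *et al.* (2013).

**LEMMA 3.1** Let $Z\subseteq\mathbb R^r\times\mathbb R^e$ be semi-algebraic. Suppose that every $z\in Z_\omega$, for every $\omega$, has a neighbourhood containing no $w\in Z_\omega$ with $w\geqslant z$, $w\neq z$. Then $Z$ has a finite semi-algebraic partition such that the fibres of each part are antichains.

*Proof.* We use induction on $e$, for all $r$ at once. The case $e=0$ is trivial.

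For each $j\leqslant e$, regard $z_j$ as a further parameter. The hypothesis is inherited. Hence $Z$ has a finite semi-algebraic partition in which two distinct points of the same part, with the same $\omega$ and the same $j$th coordinate, are incomparable. Apply (S2) to the parts of these $e$ partitions.

Let $C\subseteq Z$ be a cell, let $z\in C_\omega$, and put

$$U=\{w\in C_\omega;\ w\geqslant z,\ w\neq z\}.$$

A point of $U$ cannot share a coordinate with $z$. Thus $U=\{w\in C_\omega;\ w>z\}$, which is open in $C_\omega$. By hypothesis $z$ is not in the closure of $U$, so $U$ is also closed in $C_\omega$. Since $C_\omega$ is connected and $z\notin U$, the set $U$ is empty. □

**LEMMA 3.2** Let $Z\subseteq\mathbb R^r\times\mathbb R^e$ be semi-algebraic. Suppose that every $z\in Z_\omega$, for every $\omega$, has a neighbourhood containing no $w\in Z_\omega$ with $w>z$. Then $Z$ has a finite semi-algebraic partition such that no fibre of a part contains two points $w>z$.

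*Proof.* For $\eta>0$, let $M_\eta$ be the identity matrix plus $\eta$ times the all-ones matrix. It is invertible and maps non-zero non-negative vectors to positive vectors. Therefore the set

$$\{(\omega,\eta,y);\ \eta>0,\ M_\eta y\in Z_\omega\},$$

with parameters $(\omega,\eta)$, satisfies the hypothesis of Lemma 3.1. Let $Y^1,\dots,Y^N$ be the resulting parts.

Let $Z^i$ consist of the points $(\omega,z)\in Z$ such that $(\omega,\eta,M_\eta^{-1}z)\in Y^i$ for all sufficiently small $\eta>0$. These sets are semi-algebraic by (S1). They partition $Z$, because a semi-algebraic subset of the line is a finite union of points and intervals. If $w>z$, then $M_\eta^{-1}w>M_\eta^{-1}z$ for small $\eta$. Hence $w$ and $z$ cannot both lie in $Z^i_\omega$. □

We say that $u:\mathbb R^k\to\mathbb R$ has *type $p$* if it is continuous and $z\preceq_pw$ implies $u(w)\leqslant u(z)$. The sublevel sets of such a function are $p$-sets.

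We allow the objective to depend on parameters, since this is needed in Section 6. Until the end of Section 4, $(g_\omega)_{\omega\in\Omega}$ is a fixed family of locally Lipschitz admissible functions on $\mathbb R^k$ such that $(\omega,z)\mapsto g_\omega(z)$ is semi-algebraic. We often write $g$ for $g_\omega$. Let $L=L(\omega,R)$ be one plus the least Lipschitz constant of $g_\omega$ on $[-R,R]^k$ in the maximum norm. By (S1), $L$ is a semi-algebraic function.

**PROPOSITION 3.1** There are finitely many semi-algebraic functions $u_i(\omega,R;z)$ and indices $p_i\in I$ such that, for all $\omega\in\Omega$ and $R>0$:

(a) $z\mapsto u_i(\omega,R;z)$ has type $p_i$ on the whole of $\mathbb R^k$;

(b) for every $z\in[-R,R]^k$ there is an $i$ with $g_\omega(z)=u_i(\omega,R;z)$.

*Proof.* For $p\in I$, let $G_p$ be the set of points of $(-R,R)^k$ having a neighbourhood on which $g$ is $C^1$ and $\partial_jg\leqslant0$ for all $j\in I\setminus\{p\}$. These sets are open and depend semi-algebraically on $(\omega,R)$.

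Their union is dense in the box. Indeed, on the dense open set where $g$ is $C^1$, having two positive derivatives is an open condition, so by admissibility it never occurs. This set is therefore covered by the $k+1$ relatively closed sets on which $\partial_jg\leqslant0$ for all $j\neq p$. The interiors of finitely many closed sets that form a cover have dense union.

At a point of $G_p$ we have $\sum_{j\neq p}(-\partial_jg)=\partial_pg\leqslant L$. Hence, for any $z,w$, the derivative of $g$ at that point in the direction $w-z$ is

$$\sum_{j\in I\setminus\{p\}}(-\partial_jg)\,\bigl[(z_j-w_j)-(z_p-w_p)\bigr]\leqslant L\,\delta_p(z,w).$$

By the mean value theorem,

$$g(w)\leqslant g(z)+L\,\delta_p(z,w) \tag{4}$$

whenever $z$ and $w$ lie in a ball contained in $G_p$.

Define $\Psi:\mathbb R^k\to\mathbb R^{k+1}$ by

$$\Psi(z)_j=g(z)+L(z_j-z_p)\qquad(j\in I).$$

It has a linear left inverse, since $z_j=(\Psi(z)_j-\Psi(z)_0)/L$. Moreover, (4) fails for a pair $z,w$ if and only if $\Psi(w)>\Psi(z)$. Thus Lemma 3.2 applies to $\Psi(G_p)$, with parameters $(\omega,R)$. It splits $G_p$ into a fixed finite number of sets $C$, semi-algebraic in the parameters, such that (4) holds for *all* $z,w\in C$.

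Following the extension formula of McShane (1934), put

$$u(w)=\inf_{z\in C}\bigl(g(z)+L\,\delta_p(z,w)\bigr),$$

and put $u=0$ if $C$ is empty. This function is finite and semi-algebraic. The triangle inequality gives $u(w')\leqslant u(w)+L\delta_p(w,w')$, so $u$ has type $p$. By (4), $u=g$ on $C$, and by continuity also on its closure. These closures, taken over all $p$ and $C$, cover the box. □

From now on, the arguments $\omega,R$ of $u_i$ are suppressed.

**LEMMA 3.3** Let $h>0$ and $\emptyset\neq J\subseteq\{1,\dots,k\}$. Suppose that $z$ and $z+h\mathbf 1_J$ lie in $[-R,R]^k$ and that $g(z)\leqslant\lambda<g(z+h\mathbf 1_J)$. Then there is an $i$ with $p_i\in J$ and

$$u_i(z)\leqslant\lambda<u_i(z+h\mathbf 1_J).$$

*Proof.* Put $z(s)=z+s\mathbf 1_J$, and let $s_0<h$ be the greatest $s\in[0,h]$ with $g(z(s))\leqslant\lambda$. By Proposition 3.1(b), there is an $i$ such that $u_i(z(s))=g(z(s))>\lambda$ along a sequence of values $s$ decreasing to $s_0$. By continuity, $u_i(z(s_0))\leqslant\lambda$.

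If $p_i\notin J$, then $u_i(z(s))$ is non-increasing in $s$ by (2), a contradiction. Hence $p_i\in J$. By (3), $u_i(z(s))$ is then non-decreasing in $s$, and the statement follows. □

## 4. The algorithms

We first solve the problem on a grid. Let $h>0$ be rational, let $R$ be a positive multiple of $h$, and put

$$V=\{\bar x;\ x\in S\}\cap[-R,R]^k.$$

A *grid point* is a vector whose components are multiples of $h$. We look for a grid point of $V$ with $g\leqslant\lambda$.

Membership of $w$ in $V$ takes one feasibility test. So does membership in the set $V_p$ of Lemma 2.1: add to (1) the bounds $|x_j|\leqslant R$ $(1\leqslant j\leqslant k)$ and the inequalities $x_j-x_p\leqslant w_j-w_p$ $(j\in I)$.

A *selection* is a tuple $(W_1,\dots,W_k)$ in which each $W_p$ is either $V_p$ or $V_p\cap\{u_i\leqslant\lambda\}$ for some $i$ with $p_i=p$. Each $W_p$ is a $p$-set, and $w_p\leqslant R$ for $w\in W_p$. The number of selections does not depend on the input.

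**PROPOSITION 4.1** Let $z^*$ be a maximal element of the set of grid points of $V$ with $g\leqslant\lambda$. Then, for some selection, $z^*$ is the greatest grid point of $W_1\cap\dots\cap W_k$.

*Proof.* Let $J\subseteq\{1,\dots,k\}$ be non-empty. We claim that there are an index $p\in J$ and an allowed choice of $W_p$ such that

$$z^*\in W_p,\qquad z^*+h\mathbf 1_J\notin W_p. \tag{5}$$

If $z^*+h\mathbf 1_J\notin V$, then by Lemma 2.1 this point lies outside some $V_p$. Here $p\in J$, since otherwise $z^*\preceq_pz^*+h\mathbf 1_J$ by (2). If $z^*+h\mathbf 1_J\in V$, then $g(z^*+h\mathbf 1_J)>\lambda$ by maximality, and Lemma 3.3 applies. This proves the claim.

Start with $J_1=\{1,\dots,k\}$. For $r=1,\dots,k$, apply the claim to $J_r$ to obtain an index $q_r\in J_r$ and a set $W_{q_r}$, and put $J_{r+1}=J_r\setminus\{q_r\}$. This defines a selection all of whose sets contain $z^*$.

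Suppose that a grid point $w$ lies in all these sets and that $\mu=\max_j(w_j-z^*_j)>0$. Let $r$ be the least index such that the maximum is attained at $q_r$. For $j\in I\setminus J_r$ we have $w_j-z_j^*<\mu$, and hence $w_j-z^*_j\leqslant\mu-h$. All components of $w-(z^*+h\mathbf 1_{J_r})$, including component $0$, are therefore at most $\mu-h$, with equality at $q_r$. Thus $w\preceq_{q_r}z^*+h\mathbf 1_{J_r}$, which contradicts (5). □

The intersection $W_1\cap\dots\cap W_k$ may contain points that are infeasible or have $g>\lambda$. This does no harm, since we only compute its greatest grid point and then check that point directly.

For the computation we use nested bisection, a device familiar from fixed-point algorithms (Shellman & Sikorski, 2003; Dang *et al.*, 2011). Fix a selection and put

$$W'_p=W_p\cup\{w;\ w_p\leqslant-R-h\}.$$

This is again a $p$-set. For $0\leqslant r\leqslant k$ and $y\in(h\mathbb Z)^r$, consider the grid points that begin with $y$ and lie in $W'_p$ for all $p>r$. They form a non-empty set which is bounded above and closed under $\oplus$. Denote its greatest element by $\gamma(y)$.

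**ALGORITHM 4.1** GREATEST (nested bisection)

Input: $y\in(h\mathbb Z)^r$, where $0\leqslant r\leqslant k$.
Output: $\gamma(y)$.

1. If $r=k$, return $y$.
2. Set $s^-:=-R-h$ and $s^+:=R+h$.
3. If $s^+-s^-=h$, return GREATEST$(y,s^-)$.
4. Let $s$ be a multiple of $h$ nearest to $\frac12(s^-+s^+)$.
5. If GREATEST$(y,s)\in W'_{r+1}$, set $s^-:=s$. Otherwise set $s^+:=s$.
6. Go to 3.

**THEOREM 4.1** Algorithm GREATEST is correct and makes $O(\log^k(2+R/h))$ membership tests.

*Proof.* Let $p=r+1\leqslant k$. Call $s\in h\mathbb Z$ *good* if $\gamma(y,s)\in W'_p$. Then $-R-h$ is good and $R+h$ is not.

Suppose that $s$ is good. Put $w=\gamma(y,s)$ and $w^-=w-h\mathbf 1_{\{p,\dots,k\}}$. By (3), $w^-\in W'_j$ for all $j\geqslant p$. Hence $\gamma(y,s-h)\geqslant w^-$, with equality in component $p$. By (2), $s-h$ is good. The bisection therefore finds the greatest good value $s^*$.

By the definition of $\gamma(y)$, we have $\gamma(y,s^*)\leqslant\gamma(y)$. Conversely, let $s$ be component $p$ of $\gamma(y)$, so that $s\geqslant s^*$. Then $\gamma(y,s)\geqslant\gamma(y)$, with equality in component $p$, so $s$ is good by (2). Hence $s=s^*$ and $\gamma(y)=\gamma(y,s^*)$.

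The recursion has depth $k$, and each call makes $O(\log(2+R/h))$ further calls and tests. □

**ALGORITHM 4.2** NONLINMIN (non-linear threshold problem on a grid)

Input: a system (1) and rational $\omega\in\Omega$, $\lambda$, $h$, $R$ as above.
Output: a grid point of $V$ with $g_\omega\leqslant\lambda$, or an indication that there is none.

1. For each selection, run GREATEST on the empty vector.
2. If one of the resulting points lies in $V$ and satisfies $g_\omega\leqslant\lambda$, return it.
3. Otherwise report that there is no such point.

**THEOREM 4.2** Algorithm NONLINMIN is correct. It makes $O(\log^k(2+R/h))$ feasibility tests, and its remaining work is polynomial in the input size.

*Proof.* Suppose that a point of the required kind exists. Take $z^*$ and a selection as in Proposition 4.1. The point $w$ computed for this selection satisfies $w\geqslant z^*$. Hence $w_p\geqslant-R$, and so $w\in W_p$, for every $p$. It follows that $w=z^*$.

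The tests $u_i\leqslant\lambda$ and $g_\omega\leqslant\lambda$ take polynomial time by (S1). The rest follows from Theorem 4.1. □

It remains to pass from grid points to real points.

**THEOREM 4.3** Given (1) and rational $\omega\in\Omega$ and $\lambda$, one can decide in polynomial time, using feasibility tests, whether $g_\omega(\bar x)\leqslant\lambda$ for some $x\in S$.

*Proof.* Consider the sets $Q(D)$ of Lemma 2.3. We use (S4) three times. Each time the bound depends only on the input size, and not on the particular $D$.

First, if $Q(D)$ contains a point with $g_\omega\leqslant\lambda$, then the least norm of such a point is a semi-algebraic function of $(D,\omega,\lambda)$. We can therefore write down a positive integer $R$ of polynomial length such that restricting $\bar x$ to $[-R,R]^k$ does not change the answer.

Second, we can write down an integer $L'\geqslant L(\omega,R)$ of polynomial length.

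Third, the minimum of $g_\omega-\lambda$ over a non-empty set $Q(D)\cap[-R,R]^k$ is a semi-algebraic function of $(D,\omega,\lambda,R)$. We can therefore write down a rational $\varepsilon>0$ of polynomial length such that this minimum exceeds $\varepsilon$ whenever it is positive.

Choose $h\leqslant\varepsilon/L'$, of polynomial length, so that $R$ and all finite entries of (1) are multiples of $h$. Rounding down to a multiple of $h$ commutes with taking maxima and with adding these entries, so it maps $S$ into $S$. For a point of $V$, it increases $g_\omega$ by at most $\varepsilon$. Hence the answer is positive if and only if $V$ has a grid point with $g_\omega\leqslant\lambda+\varepsilon$. Algorithm NONLINMIN decides this. □

Theorem 1.1(a) is the case of a family with one member. When $x_1,\dots,x_k$ are subject to given bounds, an outer bisection on $\lambda$ approximates the optimal value to within $2^{-\ell}$ in time polynomial in $\ell$ and the input size.

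## 5. The hard case

A *circuit* is a straight-line program with two inputs $s,t$ whose operations are max, min and the addition of a rational constant. The function $\phi$ computed by a circuit is isotone and satisfies $\phi(s+\mu,t+\mu)=\phi(s,t)+\mu$.

The inequality $v\leqslant\phi(s,t)$ can be expressed by inequalities of the kind in Lemma 2.2. Introduce one variable for each operation, and require it to be at most the result of that operation applied to the variables for its arguments. A minimum gives two inequalities. Finally, require $v$ to be at most the output variable. By isotonicity no new variable can exceed the true value of its operation, and the true values satisfy the inequalities for the operations.

The basic step of our construction folds the plane along its diagonal:

$$T_b(s,t)=\bigl(\max(s,t)-\tfrac12b,\ \min(s,t)+\tfrac12b\bigr).$$

It preserves the sum of the two components and changes their difference $\tau$ to $|\tau|-b$. Repeated folding is a known source of exponentially many linear pieces, used for example by Ben-Tal & Nemirovski (2001) and Telgarsky (2016). What matters here is that $T_b$ can be computed by isotone operations alone.

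For $\beta=(\beta_1,\dots,\beta_N)$, let $\phi_\beta(s,t)$ be the smaller component of $T_{\beta_N}\circ\dots\circ T_{\beta_1}(s,t)$. Put

$$\Lambda(\beta)=\{\pm\beta_1\pm\dots\pm\beta_N\}.$$

**LEMMA 5.1** If $\beta_i\geqslant\beta_{i+1}+\dots+\beta_N$ for all $i$ (so that $\beta_N\geqslant0$), then

$$\phi_\beta(s,t)=\tfrac12(s+t)-\tfrac12\operatorname{dist}\bigl(s-t,\Lambda(\beta)\bigr).$$

*Proof.* Since the sum is preserved, we must show that an initial difference $\tau$ leads to a final difference of absolute value $\operatorname{dist}(\tau,\Lambda(\beta))$. This is clear for $N=0$. By induction, the absolute value is the distance from $|\tau|$ to $\beta_1+\Lambda(\beta_2,\dots,\beta_N)$. This set consists of non-negative numbers, and $\Lambda(\beta)$ is its union with its negative. □

We reduce from PARTITION, which is NP-complete (Karp, 1972). An instance consists of positive integers $v_1,\dots,v_N$. It is *positive* if $\pm v_1\pm\dots\pm v_N=0$ for some choice of signs, and *negative* otherwise. Put $\sigma=\sum_iv_i$ and $\Delta=2^{N+1}\sigma$.

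**PROPOSITION 5.1** From an instance of PARTITION one can construct, in polynomial time, a circuit computing

$$\psi(s,t)=\tfrac12(s+t)-\tfrac12F(s-t),$$

where $0\leqslant F(\tau)\leqslant|\tau|+\Delta$ and:

(a) if the instance is positive, then $F(\tau)=0$ for some $\tau\in[-\Delta,\Delta]$;

(b) if it is negative, then $F\geqslant\frac12$ everywhere.

*Proof.* Let $\beta_i=2^{N-i+1}\sigma$ and $\beta'_i=\beta_i+v_i$. Both sequences satisfy the hypothesis of Lemma 5.1, and both $\Lambda(\beta)$ and $\Lambda(\beta')$ consist of integers in $[-\Delta,\Delta]$. Take $\psi=\min(\phi_\beta,\phi_{\beta'})$. Then $F(\tau)$ is the larger of the distances from $\tau$ to these two sets.

Different choices of signs give points of $\Lambda(\beta)$ at least $4\sigma$ apart. Replacing $\beta$ by $\beta'$ moves each point by the corresponding signed sum of the $v_i$, which has absolute value at most $\sigma$. Hence the two sets meet exactly when the instance is positive. Otherwise they are at distance at least $1$. □

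Since $\min\{s+t;\ \psi(s,t)\geqslant0\}=\min F$, this already shows that minimizing $x_1+x_2$ is NP-hard. For a general objective we have to tilt the construction.

**LEMMA 5.2** Let $\rho>0$ be rational, and let $\kappa=\sum_{i=1}^{\ell}\kappa_i2^{-i}$ with $\kappa_i\in\{0,1\}$. One can construct in polynomial time a circuit whose value is within $2^{-\ell}\rho$ of $(1-\kappa)s+\kappa t$ whenever $|s-t|\leqslant\rho$.

*Proof.* Take $\beta_i=2^{-i}\rho$ for $i=1,\dots,\ell$. Every point of $[-\rho,\rho]$ is within $2^{-\ell}\rho$ of $\Lambda(\beta)$. Put

$$\operatorname{av}(s,t)=\max\bigl(\phi_\beta(s,t),\min(s,t)\bigr).$$

By Lemma 5.1, if $|s-t|\leqslant\rho$, this value lies between $s$ and $t$ and is within $2^{-\ell-1}\rho$ of their mean.

Set $w_{\ell+1}=s$. For $i=\ell,\dots,1$, let $w_i=\operatorname{av}(w_{i+1},t)$ if $\kappa_i=1$, and $w_i=\operatorname{av}(w_{i+1},s)$ otherwise. All $w_i$ lie between $s$ and $t$. With exact means we would have $w_1=(1-\kappa)s+\kappa t$. Each step halves the previous error and adds at most $2^{-\ell-1}\rho$, so the total error is at most $2^{-\ell}\rho$. □

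*Proof of Theorem 1.2.* Let $p\neq q$ satisfy $\partial_pg(\zeta)\geqslant\partial_qg(\zeta)>0$. Since the $k+1$ derivatives sum to zero, there is a third index $r\in I$. Let $e_1,\dots,e_k$ be the unit vectors, and let $e_0=-(1,\dots,1)$. The derivative of $g$ along $e_j$ is then $\partial_jg$ for every $j\in I$.

We confine $\bar x$ to the plane $\bar x=\zeta+se_p+te_q$. With $x'_j=x_j-\zeta_j$ for $j\in I$, this plane is given by $x'_j=x'_r$ for $j\neq p,q$, and its coordinates are

$$s=x'_p-x'_r,\qquad t=x'_q-x'_r.$$

Put $\alpha=\partial_pg(\zeta)+\partial_qg(\zeta)$ and $\theta=\partial_qg(\zeta)/\alpha\in(0,\frac12]$. By Taylor's theorem there are constants $M,\rho_0>0$ such that

$$\bigl|g(\bar x)-g(\zeta)-\alpha\bigl((1-\theta)s+\theta t\bigr)\bigr|\leqslant M\rho^2\quad\text{if }|s|,|t|\leqslant\rho\leqslant\rho_0. \tag{6}$$

Fix positive rationals $\xi_0\leqslant\min(\rho_0,\alpha\theta/(10M))$ and $\varepsilon_0\leqslant\theta/20$. Given an instance of PARTITION, put

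$$\xi=\xi_0/\Delta^2,\qquad\rho=\xi\Delta,\qquad\varepsilon=\varepsilon_0\xi.$$

Then $\rho\leqslant\rho_0$ and $M\rho^2\leqslant\alpha\theta\xi/10$.

Multiplying the constants in the circuit of Proposition 5.1 by $\xi$ gives a circuit for $\psi_\xi(s,t)=\xi\psi(s/\xi,t/\xi)$. We have

$$(1-2\theta)s+2\theta\,\psi_\xi(s,t)=(1-\theta)s+\theta t-\theta\xi\,F\!\left(\frac{s-t}{\xi}\right). \tag{7}$$

For $|s|,|t|\leqslant\rho$, the bound on $F$ gives $|s-\psi_\xi(s,t)|\leqslant3\rho$.

Let $\ell$ be the least integer with $2^\ell\geqslant9\Delta/\varepsilon_0$. Since $g$ is $C^2$ near $\zeta$, difference quotients yield, in polynomial time, a number $\kappa\in[0,1)$ with $\ell$ binary digits such that $|\kappa-2\theta|\leqslant2^{1-\ell}$. Apply Lemma 5.2, with range $3\rho$, to the arguments $s$ and $\psi_\xi(s,t)$. We obtain a circuit $\chi(s,t)$ which, for $|s|,|t|\leqslant\rho$, differs from (7) by at most $9\cdot2^{-\ell}\rho\leqslant\varepsilon$.

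In addition to the equations of the plane, impose the constraints

$$|s|\leqslant\rho,\qquad|t|\leqslant\rho,\qquad\chi(s,t)\geqslant-\varepsilon. \tag{8}$$

The last of these is equivalent to $x'_r-\varepsilon\leqslant\chi(x'_p,x'_q)$, and can be expressed with auxiliary variables as described above. All the others are difference constraints, and they bound $\bar x$. Each intermediate value of the circuit is bounded by the largest absolute value of an input plus the sum of the absolute values of the constants. Lemma 2.2, with $R$ large enough, therefore gives a system (1) of polynomial size with no omitted terms. The vectors $\bar x$ with $x\in S$ are exactly the points of the plane that satisfy (8).

Suppose that the instance is positive. Take $\tau$ from Proposition 5.1(a), and put $s=\theta\xi\tau$ and $t=-(1-\theta)\xi\tau$. Then $s-t=\xi\tau$ and $(1-\theta)s+\theta t=0$. Thus (7) vanishes and (8) holds. By (6),

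$$g(\bar x)\leqslant g(\zeta)+\tfrac1{10}\alpha\theta\xi.$$

Suppose that the instance is negative. By (7) and Proposition 5.1(b), every point satisfying (8) has $(1-\theta)s+\theta t\geqslant\frac12\theta\xi-2\varepsilon\geqslant\frac4{10}\theta\xi$. By (6),

$$g(\bar x)\geqslant g(\zeta)+\tfrac3{10}\alpha\theta\xi.$$

A rational $\lambda$ strictly between these two bounds can be computed in polynomial time. This completes the reduction. □

*Proof of Theorem 1.1(b).* By (S3), there is a point near which $g$ is $C^2$ and at which two of its $k+1$ derivatives are positive. The condition is open, so the point can be taken to be rational. Near this point, $g$ can be evaluated by bisection using (S1). Hence Theorem 1.2 applies. Membership in NP follows from Lemma 2.3. □

## 6. Side constraints and discontinuous objectives

For a non-empty closed set $X\subseteq\mathbb R^k$, let

$$g_X(z)=\min_{w\in X}\ \max_j|z_j-w_j|.$$

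This function is Lipschitz, and it is semi-algebraic if $X$ is.

**THEOREM 6.1**

(a) Let $X\subseteq\mathbb R^k$ be a fixed non-empty closed semi-algebraic set. Deciding whether (1) has a solution with $\bar x\in X$ is in P if $g_X$ is admissible, and is NP-complete otherwise.

(b) Let $g:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ have a closed semi-algebraic epigraph. Then NLP$(g)$ is in P if $g_X$ is admissible for every non-empty sublevel set $X=\{g\leqslant\lambda\}$ with $\lambda\in\mathbb Q$. It is NP-complete otherwise.

*Proof.* Both problems are in NP by Lemma 2.3.

(a) The problem is the case $\lambda=0$ of NLP$(g_X)$. Conversely, given an instance of NLP$(g_X)$, introduce variables $y_1,\dots,y_k$, list them first, and add the inequalities $y_j\leqslant x_j+\lambda$ and $x_j\leqslant y_j+\lambda$. The new system has a solution with $y\in X$ if and only if $g_X(\bar x)\leqslant\lambda$ for some $x\in S$. Now apply Theorem 1.1.

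(b) If the condition fails for some rational $\lambda$, then NLP$(g)$ is NP-hard for this fixed $\lambda$, by (a). Otherwise, let $\Omega$ be the set of real $\omega$ for which $X_\omega=\{g\leqslant\omega\}$ is non-empty and $g_{X_\omega}$ is admissible. By (S3), admissibility says that there is no point near which the function is $C^1$ and at which two of its $k+1$ derivatives are positive. This is a first-order condition, so $\Omega$ is semi-algebraic.

Given a rational $\lambda$, answer negatively if $X_\lambda$ is empty. Otherwise $\lambda\in\Omega$, and we apply Theorems 4.3 and 2.1 to the family $(g_{X_\omega})_{\omega\in\Omega}$, with $\omega=\lambda$ and threshold $0$. □

The same first-order description shows that one can decide, from a formula defining $g$, which case of Theorem 1.1 applies.

## 7. Examples

*Linear objectives.* For fixed rational $f_1,\dots,f_k$, the function $f_1x_1+\dots+f_kx_k$ is admissible exactly when at most one of $f_1,\dots,f_k,-\sum_jf_j$ is positive. Thus $x_1-x_2$, $2x_1-x_2$ and $-x_1-x_2$ give problems in P, whereas $x_1+x_2$ and $x_1-2x_2$ give NP-complete problems.

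*Isotone objectives.* Let $g$ be isotone, locally Lipschitz and semi-algebraic. Then $-g$ is always admissible, in agreement with the fact that a bounded non-empty $S$ has a greatest element. The function $g$ itself is admissible exactly when, at almost every point, at most one of $\partial_1g,\dots,\partial_kg$ is non-zero. This holds for functions built by max and min from isotone functions of single variables. It fails for every isotone polynomial that depends on two or more variables, since a product of two non-zero polynomials cannot vanish almost everywhere.

*Deviation from a target.* The Chebyshev deviation $\max(|x_1|,|x_2|)$ and the spread $\max_{1\leqslant j\leqslant k}x_j-\min_{1\leqslant j\leqslant k}x_j$ are admissible. The deviations $|x_1|+|x_2|$ and $x_1^2+x_2^2$ are not.

*Curved and disconnected sublevel sets.* Maxima and minima of admissible functions are admissible. An example is

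$$\max\Bigl((x_1^2-1)^2,\ \ 2x_2-x_3-\sqrt{1+x_3^2}\Bigr).$$

Its sublevel sets are disconnected for $0\leqslant\lambda<1$, yet the associated problem is in P.

*Two objectives.* By Lemma 5.1, $\phi_\beta(s,t)\geqslant0$ holds exactly when $s\geqslant\tau/2$ and $t\geqslant-\tau/2$ for some $\tau\in\Lambda(\beta)$. For $\beta=(4,2)$, the minimal points are

$$(-3,3),\quad(-1,1),\quad(1,-1),\quad(3,-3).$$

For $\beta=(2^N,\dots,4,2)$, we obtain a system with $O(N)$ variables and equations for which the two objectives $x_1,x_2$ have $2^N$ Pareto optimal pairs of values.

Finally, the hardness proved here depends on the binary encoding of the data. If $g$ has Lipschitz constant $L$ on $[-R,R]^k$, then testing small cubes for feasibility finds its minimum over the solutions in that box to within $\varepsilon$, using $O((1+RL/\varepsilon)^k)$ tests. For admissible semi-algebraic $g$, this dependence on $1/\varepsilon$ improves to a polynomial in $\log(1/\varepsilon)$. For every other $g$ covered by Theorem 1.1, the gap in the proof of Theorem 1.2 rules out such an algorithm unless P = NP.

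## References

AKIAN, M., GAUBERT, S. & GUTERMAN, A. (2012) Tropical polyhedra are equivalent to mean payoff games. *Int. J. Algebra Comput.*, **22**, 1250001.

AMINU, A. & BUTKOVIČ, P. (2012) Non-linear programs with max-linear constraints: a heuristic approach. *IMA J. Manag. Math.*, **23**, 41–66.

BASU, S., GABRIELOV, A. & VOROBJOV, N. (2013) Semi-monotone sets. *J. Eur. Math. Soc.*, **15**, 635–657.

BASU, S., POLLACK, R. & ROY, M.-F. (2006) *Algorithms in Real Algebraic Geometry*, 2nd edn. Berlin: Springer.

BEN-TAL, A. & NEMIROVSKI, A. (2001) On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, **26**, 193–205.

BODIRSKY, M. & MAMINO, M. (2018) Tropically convex constraint satisfaction. *Theory Comput. Syst.*, **62**, 481–509.

BUTKOVIČ, P. & AMINU, A. (2009) Introduction to max-linear programming. *IMA J. Manag. Math.*, **20**, 233–249.

COMIN, C. (2026) Explicit strongly polynomial bounds for mean-payoff and parity games. Preprint, arXiv:2612.09645.

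DANG, C., QI, Q. & YE, Y. (2011) Computational models and complexities of Tarski's fixed points. Technical report, Stanford University.

GAUBERT, S., KATZ, R. D. & SERGEEV, S. (2012) Tropical linear-fractional programming and parametric mean payoff games. *J. Symb. Comput.*, **47**, 1447–1478.

JOSWIG, M. (2005) Tropical halfspaces. *Combinatorial and Computational Geometry*. MSRI Publications, vol. 52. Cambridge: Cambridge University Press, pp. 409–431.

KARP, R. M. (1972) Reducibility among combinatorial problems. *Complexity of Computer Computations*. New York: Plenum, pp. 85–103.

LU, T., XIAO, H. & FANG, Q. (2026) A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. Preprint, arXiv:2611.35463.

MATSUI, T. (1996) NP-hardness of linear multiplicative programming and related problems. *J. Glob. Optim.*, **9**, 113–119.

MCSHANE, E. J. (1934) Extension of range of functions. *Bull. Am. Math. Soc.*, **40**, 837–842.

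NISHIDA, Y. (2025) Combinatorial algorithm for tropical linearly factorized programming. Preprint, arXiv:2507.07596.

PARSONS, J., SERGEEV, S. & WANG, H. (2023) Tropical pseudolinear and pseudoquadratic optimization as parametric mean-payoff games. *Optimization*, **72**; arXiv:2009.12930.

SHELLMAN, S. & SIKORSKI, K. (2003) A recursive algorithm for the infinity-norm fixed point problem. *J. Complex.*, **19**, 799–834.

TELGARSKY, M. (2016) Benefits of depth in neural networks. *Proceedings of the 29th Conference on Learning Theory*, pp. 1517–1539.

VAN DEN DRIES, L. (1998) *Tame Topology and O-minimal Structures*. Cambridge: Cambridge University Press.
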